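# A Short Convergence Proof for Two Parallel Tseng-Type Methods with Demicontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mouktonglang et al. stated strong convergence theorems for two parallel inertial methods for common variational inclusion and fixed point problems in Hilbert space. This article gives a short, self-contained proof. It needs no preliminary bound on the iterates, no division into cases, and no auxiliary lemma on real sequences. The original proof tacitly keeps the relaxation parameters $\alpha_k^i$ away from $1$ and from the demicontractivity constants $\mu_i$, and an example shows that the theorems are false under the printed hypotheses alone. Our proof replaces the tacit requirement by the weaker conditions $\sup_k\alpha_k^i<1$ and $\theta_k/(\alpha_k^i-\mu_i)\to0$, where $\theta_k$ is the viscosity weight.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and write $[K]=\{1,\dots,K\}$. Given $F_i,S_i:\mathcal H\to\mathcal H$ and $G_i:\mathcal H\to2^{\mathcal H}$, the common variational inclusion and fixed point problem asks for a point $p$ with

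$$0\in(F_i+G_i)p\quad\text{and}\quad S_ip=p\qquad\text{for all }i\in[K].\tag{1}$$

Tseng [1] solved a single monotone inclusion by forward-backward-forward splitting. Halpern [2] and Moudafi [3] obtained strong convergence of fixed point iterations by adding an anchor or a viscosity term. Inertial terms go back to Polyak [4], and Anh and Chung [5] used the rule of keeping the farthest of several parallel updates. Mouktonglang et al. [6] combined these devices in two algorithms for (1). Their main result is [6, Theorem 20], and [6, Theorem 23] is its variant with adaptive step sizes.

The proof in [6] first bounds the iterates and then splits into two cases, according to whether the distance to the solution is eventually monotone. It relies on the sequence lemmas of Xu [7] and Maingé [8] and on a maximality theorem for sums [9].

Other work offers shorter routes. The lemma of Saejung and Yotkaew [10] and the theorem of Aoyama and Kohsaka [11] move the two-case analysis into a general result. Aoyama and Iemoto [12] reduce the farthest-point rule to a result of this kind, and Aoyama [13] absorbs small perturbations into a convergent sequence of anchors. In $\mathbb R^n$, Barros et al. [14] use a different sequence lemma, proved by a level-crossing argument. The technique closest to ours keeps the residual, divided by the anchoring weight, in the error term of Xu's recursion. One bounds the iterates, shows that the upper limit of the error term is finite and then nonpositive, and applies Xu's lemma. We recall this technique from Yao, Liou, and Postolache [15], without asserting that it originates there.

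Our proof borrows the moving anchor and the retained residual. The simplification is to retain a quadratic term as well, and to examine only those indices at which the desired recursion fails. At those indices one inequality, (15) below, gives boundedness, vanishing residuals, and a contradiction. The boundedness step, the analysis of the error term's upper limit, and the sequence lemmas all disappear. A single Tseng step replaces the maximality theorem.

One hypothesis of [6] needs correction. Its Assumption 13 asks only that $\alpha_k^i\in(\mu_i,\overline\alpha_i)\subset(0,1)$, whereas the derivation of its equations (34) and (38) uses

$$\liminf_{k\to\infty}\,(1-\alpha_k^i)(\alpha_k^i-\mu_i)>0.\tag{2}$$

Example 15 shows that the theorems, read literally, are false. We prove them under the remaining hypotheses of [6] together with

$$\sup_k\alpha_k^i<1\quad\text{and}\quad\frac{\theta_k}{\alpha_k^i-\mu_i}\longrightarrow0.\tag{3}$$

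Since $\theta_k\to0$, condition (2) implies (3), so the intended theorems are obtained in full. Related ratio conditions, for vanishing resolvent parameters in equilibrium problems, are studied in [16].

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies

$$\langle z-P_Cz,\,p-P_Cz\rangle\le0\qquad(z\in\mathcal H,\ p\in C).\tag{4}$$

We also use Banach's contraction principle and the fact that bounded sequences have weakly convergent subsequences. Expanding the squares verifies the identities

$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2,\tag{5}$$

$$2\langle w-j,h-v\rangle=\|w-v\|^2-\|j-v\|^2-\|w-h\|^2+\|j-h\|^2.\tag{6}$$

**Definition 1** (see [17, 18]). Let $\mu\in[0,1)$. A mapping $S:\mathcal H\to\mathcal H$ with a fixed point is *$\mu$-demicontractive* if every $p\in\operatorname{Fix}(S)$ satisfies

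$$\|Sz-p\|^2\le\|z-p\|^2+\mu\|z-Sz\|^2\qquad\text{for all }z\in\mathcal H.\tag{7}$$

The mapping $I-S$ is *demiclosed at zero* if $z_k\rightharpoonup p$ and $z_k-Sz_k\to0$ imply $Sp=p$.

**Definition 2.** A mapping $G:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle y-y',x-x'\rangle\ge0$ whenever $y\in Gx$ and $y'\in Gx'$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Let $G$ be maximal monotone, let $F$ be monotone and $L$-Lipschitz, and let $0<\tau<1/L$. The resolvent $(I+\tau G)^{-1}$ is single-valued and everywhere defined [19]. The *Tseng step* from $w\in\mathcal H$ is

$$h=(I+\tau G)^{-1}(w-\tau Fw),\qquad j=h-\tau(Fh-Fw).\tag{8}$$

Since $w-\tau Fw-h\in\tau Gh$ and $F$ is Lipschitz,

$$w-j\in\tau(F+G)h,\qquad\|j-h\|\le\tau L\|w-h\|.\tag{9}$$

The next lemma is the classical Minty characterization of zeros, with a direct proof.

**Lemma 3.** *For $F$ and $G$ as above, $0\in(F+G)p$ if and only if*

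$$\langle y,x-p\rangle\ge0\qquad\text{whenever }y\in(F+G)x.\tag{10}$$

*Proof.* Necessity follows from the monotonicity of $F+G$. Conversely, take a Tseng step from $w=p$. By (9) and (10),

$$0\le\langle p-j,h-p\rangle=-\|h-p\|^2+\langle h-j,h-p\rangle\le-(1-\tau L)\|h-p\|^2.$$

Hence $h=p$, and (9) gives $j=p$ and $0\in(F+G)p$. □

## 3. Convergence Analysis

The following assumptions are understood for every $i\in[K]$ and $k\ge1$.

**Assumption 4.** $F_i$ is monotone and $L_i$-Lipschitz with $L_i>0$, and $G_i$ is maximal monotone.

**Assumption 5.** $S_i$ is $\mu_i$-demicontractive, with $I-S_i$ demiclosed at zero.

**Assumption 6.** The solution set $\Psi$ of (1) is nonempty.

**Assumption 7.** $\Phi:\mathcal H\to\mathcal H$ is a contraction with constant $\rho\in[0,1)$. The parameters $\theta_k\in(0,1)$ and $\xi_k\ge0$ satisfy

$$\theta_k\to0,\qquad\sum_k\theta_k=\infty,\qquad\frac{\xi_k}{\theta_k}\|v_k-v_{k-1}\|\to0.$$

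**Assumption 8.** $\mu_i<\alpha_k^i<1$, and (3) holds.

**Assumption 9.** There are constants $\tau_i,\overline\tau_i$ with $0<\tau_i\le\tau_k^i\le\overline\tau_i<1/L_i$.

In [6], $\Phi$ is also required to be a gradient, which we do not need. The algorithms below are those of [6], with $w_k$ written for the point called $\rho_k$ there.

> **Algorithm 1.** Choose $v_0,v_1\in\mathcal H$. For $k=1,2,\dots$:
>
> **Step 1.** Put $w_k=(1-\theta_k)v_k+\theta_k\Phi(v_k)+\xi_k(v_k-v_{k-1})$.
>
> **Step 2.** For each $i\in[K]$, let $(h_k^i,j_k^i)$ be the Tseng step (8) from $w_k$ with data $F_i,G_i,\tau_k^i$. Put $u_k^i=\alpha_k^ij_k^i+(1-\alpha_k^i)S_ij_k^i$.
>
> **Step 3.** Let $v_{k+1}$ be any of the points $u_k^1,\dots,u_k^K$ that is farthest from $w_k$.

> **Algorithm 2.** Choose $\lambda_i>0$ and $\tau_1^i\in(0,1/L_i)$, and run Algorithm 1 with
> $$\tau_{k+1}^i=\min\left\{\tau_k^i,\ \frac{\lambda_i\|w_k-h_k^i\|}{\|F_iw_k-F_ih_k^i\|}\right\},$$
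> where a quotient with zero denominator is read as $+\infty$.

In [6] a run stops if $w_k=h_k^i=S_ij_k^i$ for all $i$. In that event (9) gives $j_k^i=w_k$ and $w_k\in\Psi$. The convergence statements concern infinite runs.

We first identify the limit. A point $p$ is fixed by a $\mu$-demicontractive mapping exactly when it satisfies (7), as the choice $z=p$ shows. Each inequality in (7) and (10) is affine and continuous in $p$, because $\|p\|^2$ cancels in (7). Thus, under Assumptions 4–7, $\Psi$ is closed and convex, and the contraction $P_\Psi\circ\Phi$ has a unique fixed point $v$. Put

$$D_k=\|w_k-v\|^2-\|v_{k+1}-v\|^2,\qquad c=\min_i\,(1-\overline\tau_i^{\,2}L_i^2),\qquad\delta_k=\min_i\,(\alpha_k^i-\mu_i).$$

The first lemma combines the standard estimates of [1] and [17, 18], as does [6, Lemma 18].

**Lemma 10.** *Under Assumptions 4–9, for all $i$ and $k$,*

$$c\|w_k-h_k^i\|^2+\delta_k\|u_k^i-j_k^i\|^2\le\|w_k-v\|^2-\|u_k^i-v\|^2.\tag{11}$$

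*In particular, $D_k\ge0$.*

*Proof.* We omit the indices. By (9) and (10), $\langle w-j,h-v\rangle\ge0$. Hence (6) and (9) give

$$\|w-v\|^2-\|j-v\|^2\ge\|w-h\|^2-\|j-h\|^2\ge c\|w-h\|^2.$$

By (5), (7), and $u-j=(1-\alpha)(Sj-j)$,

$$\|j-v\|^2-\|u-v\|^2\ge(\alpha-\mu)(1-\alpha)\|Sj-j\|^2\ge\delta\|u-j\|^2.$$

Add the two inequalities. □

**Lemma 11.** *Under Assumptions 4–9, if $w_k\rightharpoonup p$ and $D_k=O(\theta_k)$ along a subsequence, then $p\in\Psi$.*

*Proof.* All limits are taken along the subsequence. By (9), $\|w_k-j_k^i\|\le2\|w_k-h_k^i\|$. Applying (11) to the index selected in Step 3, and then using (3), we get

$$\max_i\|w_k-u_k^i\|=\|w_k-v_{k+1}\|\le2\sqrt{D_k/c}+\sqrt{D_k/\delta_k}\longrightarrow0.\tag{12}$$

Now fix any $i$. The subsequence $w_k$ is bounded, so (12) makes the right side of (11) tend to zero. Therefore $h_k^i$, $j_k^i$, and $u_k^i$ all differ from $w_k$ by vectors tending strongly to zero, and all converge weakly to $p$.

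It follows that $S_ij_k^i-j_k^i=(u_k^i-j_k^i)/(1-\alpha_k^i)\to0$, so $S_ip=p$. Also $y_k=(w_k-j_k^i)/\tau_k^i\to0$, and $y_k\in(F_i+G_i)h_k^i$ by (9). For any $y\in(F_i+G_i)x$, monotonicity gives

$$0\le\langle y-y_k,x-h_k^i\rangle\longrightarrow\langle y,x-p\rangle.$$

By Lemma 3, $0\in(F_i+G_i)p$. □

**Theorem 12.** *Under Assumptions 4–9, the iterates $v_k$ of Algorithm 1 converge strongly to the unique point $v$ with $v=P_\Psi\Phi(v)$.*

*Proof.* Put $a_k=\|v_k-v\|^2$, $\gamma_k=(1-\rho)\theta_k$, and $x_k=w_k-v$. Step 1 says that $x_k=z_k+\gamma_kq_k$, where

$$z_k=(1-\theta_k)(v_k-v)+\theta_k\bigl(\Phi(v_k)-\Phi(v)\bigr),\qquad q_k=\frac{\Phi(v)-v+(\xi_k/\theta_k)(v_k-v_{k-1})}{1-\rho}.$$

By Assumption 7, $\|z_k\|\le(1-\gamma_k)\|v_k-v\|$ and $q_k\to(\Phi(v)-v)/(1-\rho)$. Thus

$$2\|x_k\|^2=2\langle z_k,x_k\rangle+2\gamma_k\langle q_k,x_k\rangle\le(1-\gamma_k)(a_k+\|x_k\|^2)+2\gamma_k\langle q_k,x_k\rangle.$$

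Since $\|x_k\|^2=a_{k+1}+D_k$, this can be written as

$$a_{k+1}+D_k+\gamma_k\|x_k\|^2\le(1-\gamma_k)a_k+2\gamma_k\langle q_k,x_k\rangle.\tag{13}$$

Fix $\varepsilon>0$. We claim that, for all sufficiently large $k$,

$$a_{k+1}-\varepsilon\le(1-\gamma_k)(a_k-\varepsilon).\tag{14}$$

At an index where (14) fails, (13) gives

$$\|x_k\|^2+\frac{D_k}{\gamma_k}+\varepsilon<2\langle q_k,x_k\rangle.\tag{15}$$

Suppose there are infinitely many such indices, and restrict attention to them. The three terms on the left of (15) are nonnegative, and we use each in turn.

The first gives $\|x_k\|\le2\|q_k\|$. So the right side is bounded, and $w_k\rightharpoonup p$ for some $p$ along a further subsequence. The second then gives $D_k=O(\theta_k)$, so $p\in\Psi$ by Lemma 11. The third gives, in the limit,

$$\varepsilon\le\frac{2}{1-\rho}\langle\Phi(v)-v,\,p-v\rangle\le0,$$

where the last inequality is (4). This contradiction proves (14) for all $k\ge N$, say.

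Iterating (14) and using $\sum_k\gamma_k=\infty$, we obtain

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\gamma_k)\longrightarrow0.$$

As $\varepsilon$ was arbitrary, $a_n\to0$. □

**Theorem 13.** *Under Assumptions 4–8, the iterates $v_k$ of Algorithm 2 converge strongly to the unique point $v$ with $v=P_\Psi\Phi(v)$.*

*Proof.* The quotient in the step-size rule is at least $\lambda_i/L_i$. By induction, $\min\{\tau_1^i,\lambda_i/L_i\}\le\tau_k^i\le\tau_1^i<1/L_i$. So Assumption 9 holds, and Theorem 12 applies. □

**Remark 14.** Assumption 8 holds whenever the $\alpha_k^i$ stay in a compact subinterval of $(\mu_i,1)$, which is condition (2). It also allows $\alpha_k^i=\mu_i+\sqrt{\theta_k}$ for large $k$, which (2) excludes.

The following example is not part of the convergence proof. It shows that neither half of (3) can be dropped, and that a small positive bound on the ratio in (3) is not enough. Its use of a reflection with alternating weights is an idea we recall from counterexamples for Halpern's iteration; compare Suzuki [20].

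**Example 15.** Let $\mathcal H=\mathbb R$, $K=1$, $F=G=0$, $L=1$, $\tau_k=1/2$, and $\Phi\equiv1$, the gradient of $x\mapsto x$. The two algorithms then coincide. The mapping $Sx=-3x$ is continuous and $\frac12$-demicontractive, and $\Psi=\{0\}$. Fix any $C\ge1$, take $v_0=1$ and $v_1=-1$, and put

$$\theta_k=\begin{cases}(k+8C)^{-1},&k\text{ even},\\(k+8C)^{-2},&k\text{ odd},\end{cases}\qquad\alpha_k=\frac12+C\theta_k,\qquad\xi_k=\frac{\theta_k^2}{1+|v_k-v_{k-1}|}.$$

Then $\alpha_k\in(\frac12,\frac34)$, and Assumptions 9–16 of [6] all hold as printed. The ratio in (3) equals $1/C$.

Here $v_{k+1}=-(1-4C\theta_k)w_k$, so $s_k=(-1)^kv_k$ satisfies

$$s_{k+1}=(1-4C\theta_k)\bigl[(1-\theta_k)s_k+(-1)^k\theta_k+\xi_k(s_k+s_{k-1})\bigr].\tag{16}$$

Both $1-4C\theta_k$ and $1-\theta_k$ are at least $1/2$, and $\theta_k<\theta_{k-1}/4$ for odd $k$. Induction therefore gives $s_k>0$ for even $k$ and $s_k>\theta_{k-1}/2$ for odd $k$. In particular $w_k\ne0$, so the stopping test is never met.

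If $v_k\to0$, then (16) gives $s_{k+1}-s_k=\theta_k\bigl((-1)^k+o(1)\bigr)$. The even weights have infinite sum and the odd weights have finite sum, so $s_k\to+\infty$, a contradiction. Hence $v_k$ does not converge to the only solution.

For the other half of (3), take instead $S=0$, $\mu=1/2$, $\theta_k=1/(k+2)$, $\alpha_k=1-\theta_k$, and $v_0=v_1=1$, with the same formula for $\xi_k$. Then $v_{k+1}=(1-\theta_k)w_k>0$ for all $k$. If $v_k\to0$, then $v_{k+1}-v_k=\theta_k(1+o(1))$, which is again impossible.

## 4. Application to Signal Recovery Problem

We check that Assumption 8 admits the parameters used in the experiments of [6]. Given nonzero matrices $A_i$ and observations $b_i$, the problem there is to minimize simultaneously the functions

$$\tfrac12\|A_ix-b_i\|_2^2+\|x\|_1\qquad(x\in\mathbb R^n,\ i\in[K]).$$

Assume that a common minimizer exists. Put

$$F_ix=A_i^{\mathsf T}(A_ix-b_i),\quad L_i=\|A_i\|_2^2,\quad G_i=\partial\|\cdot\|_1,\quad S_i=(I+G_i/L_i)^{-1}(I-F_i/L_i).$$

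Each $S_i$ is nonexpansive, and its fixed points are the zeros of $F_i+G_i$, that is, the minimizers of the $i$th function. Thus Assumptions 4–6 hold with $\mu_i=0$.

The choices in [6] are $\alpha_k^i=1/4$, $\theta_k=1/(k+1)$, $\Phi=0.9I$, and constant or initial step size $0.9/L_i$, with $\xi_k\|v_k-v_{k-1}\|\le(k+1)^{-1.1}$. They satisfy Assumptions 7–9, so both algorithms converge. By (4), the limit obeys $\langle v,p-v\rangle\ge0$ for all $p\in\Psi$. It is therefore the common minimizer of least Euclidean norm.

## 5. Conclusions

Under Assumptions 4–9, strong convergence of both methods follows from one descent estimate, one weak-limit argument, and inequality (15). The hypotheses printed in [6] do not by themselves guarantee convergence. Condition (3) repairs them and is strictly weaker than the condition on which the original proof relies.
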